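\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Snap}{\mathcal{S}}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\conv}{conv}

\title{Near-Gathering without New Symmetries in Strictly Connected Swarms of Oblivious Robots with Viewing Range 1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
To form a pattern, oblivious robots with limited visibility would like to first reach a \emph{near-gathering} (all robots see each other) without becoming more symmetric. Gerlach et al.~\cite{source} achieve this with viewing range $2+\sqrt2$ for connected swarms that have a convex boundary and no holes.

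We show that viewing range $1$ suffices for \emph{every} swarm of $n\ge3$ robots that is \emph{strictly connected}, that is, connected by distances below $1$. The model is the same: full synchrony, rigid moves, exact sensing, and common chirality. Our protocol avoids collisions and takes $O(\Delta^2)$ rounds for initial diameter $\Delta$, regardless of $n$ and of how close the distances are to $1$. From the first round on, the swarm has exactly those of its initial rotational symmetries that the local coordinate systems share, which are the ones no protocol can break. The protocol is defined using the axiom of choice and is computable on algebraic inputs. It is also \emph{cohesive}: robots never lose sight of each other. For such protocols, strictness cannot be dropped. If visibility and connectivity both include distance exactly $1$, every cohesive, collision-free near-gathering protocol makes some asymmetric swarm permanently symmetric.
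\end{abstract}

\section{Introduction}\label{sec:intro}

The theory of robot swarms asks which global tasks can be solved by many robots that are individually very weak. Symmetry is a basic obstacle. Identical deterministic robots in symmetric situations act alike, so a symmetry that appears once may never disappear. A robot with limited visibility cannot see whether its next move completes a symmetry of the swarm, and a robot without memory cannot undo that move.

\paragraph{General Pattern Formation in the $\mathcal{OBLOT}$ Model.}
In \emph{general pattern formation} (GPF), $n$ point robots in the plane must occupy a rotated and translated copy of a given set $P$ of $n$ points. The robots are deterministic, anonymous, and \emph{oblivious} (memoryless), and they all run one protocol. They share a unit of length and a chirality, but each has its own arbitrarily rotated coordinate system, its \emph{frame}. Rounds are fully synchronous. In each round, every robot observes the exact positions of the robots within its viewing range, computes a target, and reaches it.

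\paragraph{Symmetries in GPF.}
With unlimited visibility, $P$ can be formed for all choices of frames if and only if the \emph{symmetricity} of the initial configuration divides that of $P$~\cite{SY,YS}. With limited visibility, robots with memory can still form a small copy of $P$ under this condition~\cite{YY}. Oblivious robots can form any connected $P$ under this condition if they start in a near-gathering~\cite{HHK}. Hahn, Harbig, and Kling~\cite{HHK} therefore asked whether robots with viewing range $1$ can reach a near-gathering from every connected configuration without increasing the symmetricity.

The closest earlier result is due to Gerlach, von der Gracht, Hahn, Harbig, and Kling~\cite{source}. They derive symmetry preservation from the invertibility of a protocol's evolution function. Their near-gathering theorem needs viewing range $2+\sqrt2$, a unit disc graph with a convex outer boundary, and no empty disc of diameter $1$ inside that boundary. It states no bound on the number of rounds.

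\paragraph{Our Contribution.}
We remove both assumptions on the shape of the swarm, together with the margin between viewing range and connectivity range. A configuration $\z$ is \emph{strictly connected} if the pairs of robots at distance less than $1$ form a connected graph. Let $G_\z$ be its group of rotational symmetries. Let $G_{\z,\rho}\subseteq G_\z$ consist of those symmetries that also map the robots' frames $\rho$ onto each other. No protocol can break a symmetry in $G_{\z,\rho}$. A protocol is \emph{cohesive} if robots that see each other still do so after their moves.

\begin{theorem}\label{thm:main}
There is a cohesive protocol with viewing range $1$, independent of $n$, with the following properties for every strictly connected configuration $\z^0$ of $n\ge3$ robots with diameter $\Delta$ and for all frames $\rho$.
\begin{enumerate}
\item[(a)] No collisions occur, and each robot moves within the convex hull of the robots it sees.
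\item[(b)] $G_{\z^t}=G_{\z^0,\rho}$ for all $t\ge1$. Moreover, $\sym(\z^t)=|G_{\z^0,\rho}|$, which divides $\sym(\z^0)$.
\item[(c)] The diameter of $\z^t$ is less than $1/2$ for all $t\ge3200\Delta^2$.
\end{enumerate}
\end{theorem}

Here robots see each other at distances less than $1$, so the theorem covers every swarm of at least three robots whose visibility graph is connected. If the frames are as symmetric as the positions, (b) is the conclusion $G_{\z^t}=G_{\z^0}$ of~\cite{source}. For other frames, our protocol differs from theirs in that it removes all breakable symmetries. This can only enlarge the set of formable patterns. As a consequence, we characterize the patterns of diameter less than $1$ that strictly connected oblivious swarms can form (Corollary~\ref{cor:pattern}). The bound $O(\Delta^2)$ is optimal among protocols that stay in local convex hulls (Remark~\ref{rem:lower}).

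In place of invertibility we use an algebraic criterion. Roughly, a protocol is \emph{generic} if the possible observations can be ordered so that the move for an observation is not a rational expression in that observation, earlier observations, and earlier moves (Definition~\ref{def:generic}).

\begin{theorem}\label{thm:generic}
Consider a generic protocol with viewing range $1$ whose moves have length at most $1/10$. Let $\z$ be a strictly connected configuration of $n\ge3$ robots with frames $\rho$. Then its successor $\z^+$ has no collision, and $G_{\z^+}=G_{\z,\rho}$.
\end{theorem}

Any protocol can be made generic by arbitrarily small changes to its targets. The price is that protocols are arbitrary functions of exact observations, and we select ours with the axiom of choice. If positions and frames are algebraic, no choice is needed and the moves are computable (Lemma~\ref{lem:computable}). We make no claim about efficient computation or tolerance to noise.

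Our last result concerns swarms that are connected but not strictly connected. For cohesive protocols, it answers the question of~\cite{HHK} negatively when distance exactly $1$ counts as connected.

\begin{theorem}\label{thm:impossible}
Suppose robots see each other at distances at most $1$, and let $n\ge1000$ be even. Consider a protocol, possibly depending on $n$, that is cohesive, avoids collisions, and reaches a near-gathering for all connected configurations of $n$ robots and all frames. Then there are a connected configuration $\z^0$ and frames such that $\sym(\z^0)=1$ and $\sym(\z^t)$ is even for all $t\ge1$.
\end{theorem}

\paragraph{Outline.}
Section~\ref{sec:related} discusses related work, and Section~\ref{sec:prelim} introduces the model and generic protocols. Section~\ref{sec:protocol} proves Theorem~\ref{thm:main} and Section~\ref{sec:impossible} proves Theorem~\ref{thm:impossible}. Open questions follow in Section~\ref{sec:conclusion}. The appendices contain the algebraic proofs.

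\section{Further Related Work}\label{sec:related}

The \textsc{Go-To-The-Center} protocol of Ando et al.~\cite{Ando} moves each robot towards the center of the smallest circle enclosing its neighbors. It maintains visibility by keeping both ends of an edge near the edge's midpoint. Degener et al.~\cite{Degener} analyze its running time through the smallest circle enclosing the whole swarm. Castenow et al.~\cite{Castenow} extend this analysis to a class of protocols. They obtain collision-free near-gathering in $O(\Delta^2)$ rounds, with a viewing range that exceeds the connectivity range by a constant and with no guarantee on symmetries. The geometric part of our protocol, including the analysis over pairs of rounds, adapts these ideas. Pagli et al.~\cite{Pagli} solve near-gathering asynchronously, using a common axis and again a margin in the viewing range. We take the term \emph{cohesive} from Kirkpatrick et al.~\cite{Kirk}, who also consider visibility at distances strictly below the range.

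Measuring the symmetry of positions together with frames goes back to Suzuki and Yamashita~\cite{SY}. Yamauchi and Yamashita~\cite{YY} show that oblivious robots with limited visibility cannot always form the patterns allowed by symmetricity when moves are non-rigid. Theorem~\ref{thm:impossible} holds for rigid moves. Gerlach and von der Gracht~\cite{GG} classify the ways in which symmetries can increase. Harbig's thesis~\cite{Harbig} combines near-gathering, symmetry preservation, and the formation of large patterns.

Exact positions have been used to store information before, notably in the TuringMobile~\cite{Turing}. Our robots never decode anything; only the analysis does. Choosing points by transfinite recursion while avoiding fewer than continuum many bad values is a classical technique, familiar from Mazurkiewicz's two-point set. The comparison of a configuration with its rotated and relabeled copy is the equivariance argument of~\cite{source}.

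\section{Preliminaries \& Notation}\label{sec:prelim}

\paragraph{Basic Notions \& Notation.}
We identify the plane with $\C$. A \emph{configuration} is a tuple $\z=(z_1,\dots,z_n)$ of distinct points, and $\z^t$ is the configuration after $t$ rounds. A \emph{collision} occurs if two robots end a round at the same point. A configuration is \emph{connected} if the pairs at distance at most $1$ form a connected graph. It is a \emph{near-gathering} if its diameter is at most $1$. Except in Section~\ref{sec:impossible}, robots $i$ and $j$ \emph{see} each other if $|z_i-z_j|<1$. If also $i\ne j$, they are \emph{neighbors}, and we say that $i$ sees the \emph{edge vector} $z_j-z_i$.

\subsection{Describing Protocols via Snapshots}

The frame of robot $i$ is a number $\rho_i\in\C$ with $|\rho_i|=1$, fixed over time. Its \emph{view} and its \emph{snapshot} are
\[
V_i=\{z_j-z_i : |z_j-z_i|<1\}\qquad\text{and}\qquad S_i=\rho_i^{-1}V_i .
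\]
In a strictly connected swarm, every snapshot belongs to the set $\Snap$ of finite subsets of the open unit disc that contain $0$ and at least one other point. A \emph{protocol} is a function $f\colon\Snap\to\C$, and a round maps $\z$ to $\z^+$ with
\begin{equation}\label{eq:step}
z_i^+=z_i+\rho_i f(S_i).
\end{equation}
A robot without neighbors stays. Translating the global coordinates changes no snapshot. Neither does rotating them, which multiplies all positions and frames by the same unit number.

\begin{definition}[Symmetries]
A \emph{symmetry} of $\z$ is a rotation $\gamma(x)=o+g(x-o)$, $|g|=1$, such that $\gamma(z_i)=z_{\kappa(i)}$ for some permutation $\kappa$ and all $i$. The symmetries form the finite group $G_\z$. Those with $\rho_{\kappa(i)}=g\rho_i$ for all $i$ form the subgroup $G_{\z,\rho}$. The \emph{symmetricity} $\sym(\z)$ is $1$ if a robot lies at the center of the smallest enclosing circle, and $|G_\z|$ otherwise.
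\end{definition}

This agrees with the definition of symmetricity by partitions into concentric regular polygons.

\begin{observation}\label{obs:keep}
The order of $G_{\z,\rho}$ divides $\sym(\z)$. In any round without a collision, $G_{\z,\rho}\subseteq G_{\z^+,\rho}$.
\end{observation}
\begin{proof}
A nontrivial element of $G_{\z,\rho}$ fixes no robot, since $g\rho_i\ne\rho_i$. If there is one, the center is thus empty and $\sym(\z)=|G_\z|$. For the second claim, $S_{\kappa(i)}=S_i$, so \eqref{eq:step} gives $z^+_{\kappa(i)}=\gamma(z_i^+)$.
\end{proof}

\subsection{Preserving Symmetries via Generic Moves}

\begin{definition}[Generic Protocol]\label{def:generic}
Given a protocol $f$ and a linear order $\prec$ on $\Snap$, let $K_S$ be the subfield of $\C$ generated by all roots of unity, the points of all $U\preceq S$, and the moves $f(U)$ for all $U\prec S$. We call $f$ \emph{generic} if there is an order with $f(S)\notin K_S$ for all $S\in\Snap$.
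\end{definition}

\begin{lemma}\label{lem:select}
For each $S\in\Snap$, let $T(S)\subseteq\C$ have the cardinality $\mathfrak c$ of the continuum. Then there is a generic protocol with $f(S)\in T(S)$ for all $S$.
\end{lemma}
\begin{proof}
Since $|\Snap|=\mathfrak c$, we can well-order $\Snap$ so that each element has fewer than $\mathfrak c$ predecessors. Define $f$ by recursion. The field $K_S$ depends only on earlier values of $f$. It has fewer than $\mathfrak c$ generators and hence fewer than $\mathfrak c$ elements. Choose $f(S)\in T(S)\setminus K_S$.
\end{proof}

Theorem~\ref{thm:generic} is proved in Appendix~\ref{app:generic}. The idea is as follows. A symmetry of $\z^+$ turns $\z$ into a second configuration with the same successor. The move for the largest snapshot in the swarm cannot be compensated by positions or by other moves. We deduce that some robot has the same position, frame, and snapshot in both configurations. This agreement then spreads from neighbor to neighbor.

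\section{The Protocol: Near-Gathering via Generic Contraction}\label{sec:protocol}

\paragraph{Overview.}
By Lemma~\ref{lem:select} and Theorem~\ref{thm:generic}, geometry and symmetry can be treated separately. We assign a segment of permitted targets to each snapshot and show that all choices from these segments contract the swarm. We then make a generic choice.

\subsection{Permitted Targets}

For $S\in\Snap$, let $p(S)$ be a point of $S$ of largest modulus, and let $r(S)=|p(S)|\in(0,1)$. Ties are broken lexicographically throughout. We call $S$, and a robot with snapshot $S$, \emph{wide} if $r(S)\ge1/2$ and \emph{narrow} otherwise.

\begin{definition}[Permitted Targets]\label{def:targets}
If $S$ is wide, let $m(S)$ be the center of its smallest enclosing circle. If $S$ is narrow, let $m(S)$ be the centroid of a triangle of largest area with vertices in $S$, or the midpoint of $\conv S$ if $S$ is collinear. Set
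\[
T(S)=\Bigl\{\tfrac1{10}\bigl(m(S)+\tau\,p(S)\bigr) : 0<\tau<1-r(S)\Bigr\}.
\]
\end{definition}

The center of the smallest enclosing circle of $S$ is a convex combination of points of $S$ on that circle. Its radius lies between $r(S)/2$ and $r(S)$. In the next two lemmas, $f$ is any protocol with $f(S)\in T(S)$ for all $S$.

\begin{lemma}\label{lem:cohesive}
We have $|f(S)|\le1/10$ and $f(S)\in\conv S$, and $f$ is cohesive.
\end{lemma}
\begin{proof}
Write $f(S)=(m+\tau p)/10$ and $r=r(S)$. This is a convex combination of $0$, $m$, and $p$, which lie in $\conv S$. Also $|m+\tau p|\le r+(1-r)=1$.

Let $q\in S$. If $S$ is narrow, then $|2f(S)-q|\le\frac15+\frac12<1$. If $S$ is wide, then
\[
|2f(S)-q|\le\tfrac45|q|+\tfrac15|m-q|+\tfrac15\tau|p|\le r+\tfrac15(1-r)<1 .
\]
So two neighbors both end at distance less than $1/2$ from the midpoint of their old positions, and they remain neighbors.
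\end{proof}

\begin{lemma}\label{lem:progress}
Suppose $\z^t$ is strictly connected, has diameter at least $1/2$, and lies in a disc with center $o$ and radius $R$. Then $|z_i^{t+2}-o|^2\le R^2-1/4800$ for all $i$.
\end{lemma}
\begin{proof}
Let $h(x)=R^2-|x-o|^2$. This function is concave. By Lemma~\ref{lem:cohesive}, it is nonnegative at all robot positions from time $t$ on. Consider any round from time $t$ on, and put $m_i=z_i+\rho_i m(S_i)$. Concavity gives $h(z_i^+)\ge h(m_i)/10$.

Let $i$ be wide. Write $m_i=\sum_j\lambda_jz_j$ as a convex combination of robots at a common distance $d\ge1/4$ from $m_i$. Then $h(m_i)=\sum_j\lambda_jh(z_j)+d^2\ge1/16$, so
\begin{equation}\label{eq:wide}
h(z_i^+)\ge1/160 .
\end{equation}

Let $i$ be narrow, let $m=m(S_i)$, and let $D$ be the triangle or segment defining $m$. Then $S_i\subseteq m-2(D-m)$. For a segment this is clear. For a triangle, the right side is bounded by the parallels to the sides of $D$ through the opposite vertices, and a point beyond one of them would give a larger triangle. So for each $q\in S_i$ there is $x\in\conv S_i$ with $m=(q+2x)/3$. Concavity gives
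\begin{equation}\label{eq:narrow}
h(z_i^+)\ge h(z_j)/30\qquad\text{for every robot $j$ that $i$ sees.}
\end{equation}

At time $t$, every robot $i$ sees a wide robot, possibly itself. Indeed, let $i$ be narrow. If $i$ sees the whole swarm, two robots at maximum distance have distance in $[1/2,1)$ and are wide. Otherwise, some robot $j$ seen by $i$ has a neighbor $k$ not seen by $i$. Then $|z_j-z_k|>1/2$, and $j$ is wide.

By cohesion and \eqref{eq:wide}, at time $t+1$ every robot sees a robot with $h\ge1/160$. Applying \eqref{eq:wide} or \eqref{eq:narrow} once more yields $h(z_i^{t+2})\ge1/4800$.
\end{proof}

\subsection{Main Protocol}

Our protocol is a generic $f$ with $f(S)\in T(S)$ for all $S$, as provided by Lemma~\ref{lem:select}. The following addition is proved in Appendix~\ref{app:computable}.

\begin{lemma}\label{lem:computable}
The protocol can be chosen so that $f(S)$ is algebraic and computable from $S$ whenever $S$ consists of algebraic numbers. An execution with algebraic initial positions and frames uses only these values.
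\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By induction, Lemma~\ref{lem:cohesive} and Theorem~\ref{thm:generic} show that every $\z^t$ is strictly connected and that (a) holds.

Theorem~\ref{thm:generic} and Observation~\ref{obs:keep} give
\[
G_{\z^{t+1}}=G_{\z^t,\rho}\subseteq G_{\z^{t+1},\rho}\subseteq G_{\z^{t+1}} .
\]
Hence $G_{\z^t}=G_{\z^t,\rho}=G_{\z^0,\rho}$ for $t\ge1$. The order of this group divides both $\sym(\z^0)$ and $\sym(\z^t)$, and $\sym(\z^t)\le|G_{\z^t}|$. This proves (b).

By (a), the diameter never increases. By Jung's theorem, $\z^0$ lies in a disc of radius $\Delta/\sqrt3$. Suppose $\z^t$ has diameter at least $1/2$. Applying Lemma~\ref{lem:progress} $\lfloor t/2\rfloor$ times gives
\[
\frac1{16}\le\frac{\Delta^2}3-\frac{\lfloor t/2\rfloor}{4800},
\]
so $t<3200\Delta^2$. This proves (c).
\end{proof}

Theorem~\ref{thm:generic} concerns a single round. So if frames change between rounds, (a) and (c) still hold, and so does $G_{\z^{t+1}}\subseteq G_{\z^t}$.

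\begin{remark}
With a viewing range $V>1$, take $\min\{V,2\}$ as the unit of length. Every connected swarm is then strictly connected, so Theorem~\ref{thm:main} covers the swarms of~\cite{source}. It yields a near-gathering within $\lceil3200\Delta^2\rceil$ rounds, however small $V-1$ is.
\end{remark}

\begin{remark}\label{rem:lower}
Protocols that stay in local convex hulls need $\Omega(\Delta^2)$ rounds~\cite[Theorem~4]{Castenow}. This also holds for strictly connected swarms. Take a regular polygon centered at $0$ with side $0.9$ and symmetric frames, so that it remains regular. If its radius is $R\ge1$, robots that see each other satisfy $\langle z_i,z_j\rangle\ge R^2-1/2$. The next radius is thus at least $R-1/(2R)$, and $R^2$ drops by at most $1$ per round.
\end{remark}

The robots in Theorem~\ref{thm:main} keep contracting and do not stop. In GPF they know $n$, so they can recognize that they see everyone and then form the pattern.

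\begin{corollary}\label{cor:pattern}
Let $P$ be a pattern of $n\ge3$ points with diameter less than $1$. There is a protocol with viewing range $1$ that forms and keeps $P$ within $3200\Delta^2+2$ rounds from every strictly connected $\z^0$ and frames $\rho$ for which $|G_{\z^0,\rho}|$ divides $\sym(P)$. If it does not divide $\sym(P)$, no protocol forms $P$.
\end{corollary}
\begin{proof}
Call $\z$ \emph{ready} if its diameter is less than $1$ and $|G_\z|=\sym(\z)$ divides $\sym(P)$. Knowing $n$, every robot can decide whether $\z$ is ready and whether it is a copy of $P$. In a copy of $P$, the robots stay. Otherwise they run our protocol until $\z$ is ready, which takes at most $\lceil3200\Delta^2\rceil$ rounds.

The last round uses the usual matching of orbits. Let $k=|G_\z|$. Each robot moves the center of the smallest enclosing circle to $0$. Among the rotations that put a robot of this circle on the positive real axis, it picks one giving the lexicographically least point set $Z$. All robots obtain the same $Z$, and their coordinates differ by $k$-th roots of unity. These act freely on $Z$ and on $P$, once $P$ is centered in the same way. Fix a bijection $Z\to P$ that commutes with this action and depends only on $Z$ and $P$. Each robot moves to the image of its own position. This target does not depend on the rotation it picked, so the robots form $P$.

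Conversely, the proof of Observation~\ref{obs:keep} shows that every protocol maintains $z_{\kappa(i)}=\gamma(z_i)$ for all $\gamma\in G_{\z^0,\rho}$. If $\z^t$ is a copy of $P$, then $G_{\z^0,\rho}$ is thus a subgroup of $G_{\z^t,\rho}$, whose order divides $\sym(P)$.
\end{proof}

\section{Impossibility: Forcing Symmetries via Taut Chains}\label{sec:impossible}

In this section, robots see each other at distances at most $1$. Let $n$ and $f$ be as in Theorem~\ref{thm:impossible}. A \emph{chain} is a sequence of collinear robots with spacing exactly $1$.

\begin{lemma}\label{lem:chain}
We have $f(\{0,u,-u\})=0$ for every unit vector $u$. For some unit vector $u$, the move $q=f(\{0,u\})$ satisfies $q\notin\{0,u\}$ and $|q-u|\le1$.
\end{lemma}
\begin{proof}
Consider the chain $0,u,\dots,(n-1)u$. Give a middle robot the frame $1$ and its two neighbors the frame $-1$. With $v=f(\{0,u,-u\})$, the former moves by $v$ and the latter by $-v$. Cohesion gives $|u\pm2v|\le1$, so $v=0$.

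Since the chain reaches a near-gathering, $q=f(\{0,u\})\ne0$ for some $u$. For this $u$, give the robot at $0$ the frame $1$. Its neighbor stays at $u$. Cohesion gives $|q-u|\le1$, and the absence of collisions gives $q\ne u$.
\end{proof}

We now build an immobile environment in which a robot at $0$ moves to $q$, while a robot at $q$ has to stay.

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
\textbf{Three lines.}
Take $u$ and $q$ from Lemma~\ref{lem:chain}. Set $b_0=u$ and $b_\pm=q\pm\mathrm iq/|q|$, so that $1<|b_\pm|\le\sqrt5$. Let $b$ be one of these three points and let $h$ be a unit vector with $|\langle b,h\rangle|<|b|/2$. For all integers $k\ne0$,
\begin{equation}\label{eq:hidden}
|b+kh|^2>|b|^2+k^2-|k||b|\ge|k||b|\ge1 .
\end{equation}
These directions $h$ fill an open angle of $60^\circ$. We can therefore choose $h_0,h_+,h_-$ one after another so that the lines $b_s+\mathbb Rh_s$, $s\in\{0,+,-\}$, avoid $q$ and meet pairwise at angles of at least $10^\circ$. For real $|k|\ge40$, the point $b_s+kh_s$ has distance more than $1$ from the other two lines, because $40\sin10^\circ>1+2\sqrt5$. It also has distance more than $1$ from $0$ and $q$.

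\textbf{The configuration.}
For an integer $M\ge200$, let
\[
W=\{b_0+kh_0 : k\in\mathbb Z,\ -50\le k\le M\}\cup\{b_\pm+kh_\pm : k\in\mathbb Z,\ |k|\le50\}.
\]
Let $\sigma$ be the half-turn about $b_0+(M+\frac12)h_0$. Place the robots on
\[
Z=W\cup\sigma(W)\cup\{0,\sigma(q)\}.
\]
Then $|Z|=2|W|+2$, where $|W|-M\le253$ does not depend on $M$. So we can choose $M\ge200$ with $|Z|=n$. The set $W\cup\sigma(W)$ is the union of one long chain and four short chains that cross it. Two crossing unit segments have endpoints at distance at most $1$. Moreover, $0$ sees $b_0$ and $\sigma(q)$ sees $\sigma(b_\pm)$. Hence $Z$ is connected.

The line of the long chain holds more robots than any other line. A nontrivial symmetry of $Z$ must therefore exchange the ends of this chain, so it equals $\sigma$. But $q\notin Z$ and $\sigma(q)\in Z$. Thus $\sym(\z^0)=1$.

\textbf{The first round.}
Pair each $w\in W$ with $\sigma(w)$, and pair $0$ with $\sigma(q)$. Give the robots on $W\cup\{0\}$ the frame $1$ and their partners the frame $-1$.

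In each chain, the second robot from either end sees only its two chain neighbors, so it stays by Lemma~\ref{lem:chain}. The robots between these two also stay: by cohesion, they must still join two points at some integer distance $\ell$ by $\ell$ edges of length at most $1$. For the same reason, the robot at $\sigma(q)$ stays between $\sigma(b_+)$ and $\sigma(b_-)$. Each end of a chain sees only its chain neighbor and has the same snapshot as its partner. By \eqref{eq:hidden}, the robot at $0$ has the snapshot $\{0,u\}$ and moves to $q$.

Hence $\sigma\in G_{\z^1,\rho}$. By Observation~\ref{obs:keep}, $\sym(\z^t)$ is even for all $t\ge1$.
\end{proof}

\section{Conclusion \& Discussion}\label{sec:conclusion}

Suppose the viewing range equals the connectivity range. Cohesive, collision-free near-gathering without new symmetries is then possible from all connected swarms if the range is open, and impossible if it is closed. Several questions remain.

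\textbf{How regular can the protocol be?}
A cohesive protocol for all strictly connected swarms cannot have a frame-independent, continuous map $\z\mapsto\z^+$. To see this, place four robots at $0$, $0.9$, and $\pm\mathrm ix$. For $x>1$, the last two stay and the first moves by $v=f(\{0,0.9\})$. For $x<1$, cohesion applies. Letting $x\to1$ gives $|v\pm\mathrm i|\le1$, so $v=0$. Four collinear robots with spacing $0.9$ then never move, as the inner two have point-symmetric views. We do not know whether a piecewise algebraic protocol, or even a Borel one, can satisfy Theorem~\ref{thm:main}.

\textbf{Can non-cohesive protocols handle distance exactly $1$?}
The proof of Theorem~\ref{thm:impossible} needs every chain to stay taut at its crossings. A protocol that gives up locally redundant edges might escape it.

\textbf{What about large patterns?}
Our near-gathering is a valid starting point for the protocol of~\cite{HHK}. Once the swarm spreads out again, however, oblivious robots must distinguish a partly formed pattern from an initial configuration. Corollary~\ref{cor:pattern} avoids this problem because its patterns fit within the viewing range.

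\appendix

\section{Algebraic Proofs for Section~\ref{sec:prelim}}\label{app:generic}

Throughout, $f$ is generic with respect to $\prec$, and $|f|\le1/10$. We use genericity in one way only: if $\alpha f(S)\in K_S$ and $\alpha\in K_S$, then $\alpha=0$.

\subsection{Local Consequences of Genericity}

\begin{observation}\label{obs:field}
If $S_i\preceq S$ and robot $i$ sees an edge vector in $K_S$, then $\rho_i\in K_S$ and $V_i\subseteq K_S$.
\end{observation}
\begin{proof}
The vector equals $\rho_is$ for some nonzero $s\in S_i\subseteq K_S$, and $V_i=\rho_iS_i$.
\end{proof}

\begin{lemma}\label{lem:collision}
No collision occurs in a round that starts in a strictly connected configuration.
\end{lemma}
\begin{proof}
Suppose $z_i^+=z_j^+$ with $i\ne j$. Then $|z_i-z_j|\le1/5$, so $i$ and $j$ are neighbors. Assume $S_j\preceq S_i=S$, and choose coordinates with $z_i=0$ and $\rho_i=1$. Then $z_j\in K_S$, and $\rho_j\in K_S$ by Observation~\ref{obs:field}. The equation $f(S)=z_j+\rho_jf(S_j)$ forces $S_j=S$ and $\rho_j=1$. Thus $z_j=0=z_i$, a contradiction.
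\end{proof}

Consider two strictly connected configurations with frames, $(\z,\rho)$ and $(\z',\rho')$, that have the same successor:
\begin{equation}\label{eq:same}
z_k+\rho_kf(S_k)=z'_k+\rho'_kf(S'_k)\qquad\text{for all }k.
\end{equation}
Call robot $k$ \emph{settled} if $S_k=S'_k$ and $\rho_k=\rho'_k$. A settled robot also has $z_k=z'_k$ and $V_k=V'_k$.

\begin{lemma}\label{lem:spread}
If one robot is settled, then all robots are.
\end{lemma}
\begin{proof}
Otherwise some settled robot $i$ has an unsettled neighbor $j$ in $\z$. Since $z_i=z_i'$ and $V_i=V'_i$, some robot $l$ has $z'_l=z_j$. This robot is unsettled as well, since otherwise $z_l=z'_l=z_j$ and $l=j$.

Let $S$ be the largest of $S_j,S'_j,S_l,S'_l$. Choose coordinates with $z_j=z'_l=0$ and $\rho_j=1$. We claim that
\begin{equation}\label{eq:inK}
z_k,\ z'_k,\ \rho_k,\ \rho'_k\in K_S\qquad\text{for }k\in\{j,l\}.
\end{equation}
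First, $z_i\in V_j=S_j\subseteq K_S$. In $\z'$, robot $l$ sees the edge vector $z_i'=z_i$, so $\rho'_l\in K_S$ and $V'_l\subseteq K_S$. If $l=j$, this proves \eqref{eq:inK}. If $l\ne j$, then $z_l$ and $z'_j$ are nonzero, and by \eqref{eq:same} they have modulus at most $1/5$. Hence $z_l\in V_j\subseteq K_S$ and $z'_j\in V'_l\subseteq K_S$. Robot $l$ sees $-z_l$ in $\z$, and robot $j$ sees $-z'_j$ in $\z'$. Observation~\ref{obs:field} gives $\rho_l,\rho'_j\in K_S$, which proves \eqref{eq:inK}.

Now take $k\in\{j,l\}$ with $S\in\{S_k,S'_k\}$. By \eqref{eq:inK}, the coefficients of $f(S)$ on the two sides of \eqref{eq:same} are equal. So $S_k=S'_k=S$ and $\rho_k=\rho'_k$. Thus $k$ is settled, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:generic}}

Let $\z$ be strictly connected with $n\ge3$. By Lemma~\ref{lem:collision}, $\y=\z^+$ has no collision. Fix a symmetry of $\y$ and put its center at the origin, so that $y_{\kappa(i)}=gy_i$ for all $i$. Since $G_\y$ is finite, $g$ is a root of unity. For all $i$ and $j$,
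\begin{equation}\label{eq:sym}
y_{\kappa(i)}-y_{\kappa(j)}=g(y_i-y_j).
\end{equation}
Define $z'_{\kappa(i)}=gz_i$ and $\rho'_{\kappa(i)}=g\rho_i$. Then $S'_{\kappa(i)}=S_i$, and $(\z',\rho')$ also has the successor $\y$. We need to find a settled robot.

Let $S$ be the largest of $S_1,\dots,S_n$. Let $H$ be the set of robots $i$ with $S_i=S$, and let $L$ be the set of the others. Put $a_i=\rho_i$ for $i\in H$ and $a_i=0$ for $i\in L$.

\begin{lemma}\label{lem:constant}
The number $c=a_{\kappa(i)}-ga_i$ does not depend on $i$.
\end{lemma}
\begin{proof}
The claim is unaffected by rotating the coordinates, so assume $\rho_1=1$. Apply Observation~\ref{obs:field} along a spanning tree of the neighbor graph. It shows that all frames and all differences $z_i-z_j$ lie in $K_S$. The moves of the robots in $L$ then lie in $K_S$ too. Substituting \eqref{eq:step} into \eqref{eq:sym} gives
\[
\bigl((a_{\kappa(i)}-ga_i)-(a_{\kappa(j)}-ga_j)\bigr)f(S)\in K_S .
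\]
The coefficient lies in $K_S$, so it is zero.
\end{proof}

\begin{lemma}\label{lem:zero}
We have $c=0$.
\end{lemma}
\begin{proof}
Suppose $c\ne0$, and rotate the coordinates so that $c$ is a positive real number. For each robot $k$, the number $a_k-c=ga_{\kappa^{-1}(k)}$ equals $\rho'_k$ if $S'_k=S$, and $0$ otherwise. So $a_k$ and $a_k-c$ both have modulus $0$ or $1$. For $k\in H$, this gives $a_k=c$ or $\operatorname{Re}a_k=c/2$. In either case $\operatorname{Re}a_k>0$.

\medskip\noindent\textbf{Step 1: Up to sixth roots of unity, $L$ sees every edge vector.}
Let $E\subseteq\C\setminus\{0\}$ contain an edge vector of $\z$ and satisfy $-E=E$ and $a_kE=E$ for all $k\in H$. We claim that some robot of $L$ sees a vector in $E$.

Suppose not. Then every edge with a vector in $E$ joins two robots of $H$. For $k\in H$ we have $V_k\cap E=a_k(S\cap E)$, and $S\cap E\ne\emptyset$. Summing these edges in both directions gives
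\[
0=\Bigl(\sum_{k\in H}a_k\Bigr)\Bigl(\sum_{s\in S\cap E}s\Bigr).
\]
The first factor has positive real part, so the second is zero. Hence every robot of $H$ is the average of some other robots of $H$. This fails at a vertex of their convex hull, which proves the claim.

Taking $E=\C\setminus\{0\}$ shows $L\ne\emptyset$. For $i\in L$ we have $a_{\kappa(i)}=c$, so $c=1$. With $\zeta=e^{\mathrm i\pi/3}$, every robot $k$ therefore satisfies
\begin{equation}\label{eq:types}
(a_k,\,a_k-1)\in\bigl\{(0,-1),\ (1,0),\ (\zeta,\zeta^2),\ (\zeta^{-1},-\zeta)\bigr\}.
\end{equation}
Moreover, the set $H_1=\{k : a_k=1\}$ equals $\kappa(L)$. Now take $E=\{w,\zeta w,\dots,\zeta^5w\}$ for an edge vector $w$. The claim shows that $w$ is a power of $\zeta$ times a vector seen by a robot of $L$.

\medskip\noindent\textbf{Step 2: All robots of $L$ see a common vector.}
Let $p\in S$ have largest modulus. Let $i\in H_1$, and let $j$ be the robot at $z_i+p$. We claim that $j\in L$. Suppose instead that $j\in H$.

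First let $|p|<1/2$. The robots seen by $i$ all see each other, and so do those seen by $j$. Hence $i$ and $j$ see the same set $N=z_i+S=z_j+a_jS$. The map $\varphi(x)=z_j+a_j(x-z_i)$ sends $N$ onto itself and $z_i$ to $z_j$. As $N$ is finite, $\varphi$ is not a translation. By \eqref{eq:types}, it is a rotation by $\pm60^\circ$. Then $\varphi^3(z_i)\in N$ has distance $2|p|$ from $z_i$, contrary to the choice of $p$.

Now let $|p|\ge1/2$. Since $j$ sees $i$, the set $S$ contains $-p/a_j\in\{-p,\zeta^2p,\zeta^{-2}p\}$. So $S$ contains points $s$ and $s'$ with $|s|\ge1/2$ and $s'\in\{-s,\zeta^2s\}$. Consider any robot $k$. By \eqref{eq:types}, in at least one of $(\z,\rho)$ and $(\z',\rho')$ it has the snapshot $S$ and a frame $\lambda\in\{1,\zeta,-1,-\zeta\}$. In that configuration it sees a vector in $\{s,\zeta s,\zeta^{-1}s\}$, namely $\lambda s$ if $\lambda\in\{1,\zeta\}$ and $\lambda s'$ otherwise. This vector has a component of at least $1/4$ in the direction of $s$. Both configurations have the successor $\y$, and each robot moves by at most $1/10$. So for every $k$ there is a robot $l$ such that $y_l-y_k$ has a positive component in the direction of $s$. This is impossible in a finite swarm.

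The claim follows. Since $|H_1|=|L|$, translation by $p$ maps the positions of $H_1$ onto those of $L$. In particular, every robot of $L$ sees $-p$.

\medskip\noindent\textbf{Step 3: Only two views occur.}
Let $U$ be the largest snapshot of a robot in $L$. Put $b_i=\rho_i$ if $S_i=U$, and $b_i=0$ otherwise. We claim that $c'=b_{\kappa(i)}-gb_i$ does not depend on $i$.

To prove this, temporarily rotate the coordinates so that some robot of $L$ has the frame $1$. The common vector from Step 2 then lies in $K_U$. By Observation~\ref{obs:field}, so do the frames and views of all robots in $L$. By Step 1 and connectivity, all differences $z_i-z_j$ lie in $K_U$. Substitute \eqref{eq:step} into \eqref{eq:sym}. The terms with $f(S)$ cancel by Lemma~\ref{lem:constant}, and what remains gives
\[
\bigl((b_{\kappa(i)}-gb_i)-(b_{\kappa(j)}-gb_j)\bigr)f(U)\in K_U .
\]
The coefficient lies in $K_U$, so it is zero, as claimed. We return to the coordinates with $c=1$.

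If $S_i=U$, then $\kappa(i)\in H$, so $c'=-g\rho_i\ne0$. Hence, for \emph{every} $i$, one of the robots $i$ and $\kappa(i)$ has the snapshot $U$. Since $c\ne0$, the other has the snapshot $S$. So $\kappa$ exchanges $H$ and $L$, we have $H=H_1$, and all robots of $L$ have the snapshot $U$. For $i\in H$, the equation $a_{\kappa(i)}-ga_i=1$ gives $g=-1$.

The move of robot $i$ is now $a_if(S)+b_if(U)$. From $y_{\kappa(i)}+y_i=0$ we obtain
\[
z_{\kappa(i)}+z_i=-f(S)-c'f(U)\qquad\text{for all }i.
\]
Thus $V_{\kappa(i)}=-V_i$. Every robot of $H$ has the view $S$, and every robot of $L$ has the view $-S$.

\medskip\noindent\textbf{Step 4: The swarm has two robots.}
Let $q\in S\setminus\{0\}$. If $-q\in S$, then every robot sees $q$, which is impossible in a finite swarm. So for each $i\in H$, the robot at $z_i+q$ belongs to $L$. Since $|H|=|L|$, translation by $q$ maps the positions of $H$ onto those of $L$. Translation by $p$ does the same, and comparing centroids gives $q=p$. Hence $S=\{0,p\}$, and every robot has exactly one neighbor. Connectivity gives $n=2$, a contradiction.
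\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Take $i\in H$ and let $k=\kappa(i)$. By Lemma~\ref{lem:zero}, $a_k=g\rho_i\ne0$. So $S_k=S=S'_k$ and $\rho_k=g\rho_i=\rho'_k$, which means that $k$ is settled. By Lemma~\ref{lem:spread}, $(\z,\rho)=(\z',\rho')$. That is, $z_{\kappa(j)}=gz_j$ and $\rho_{\kappa(j)}=g\rho_j$ for all $j$. This proves $G_{\z^+}\subseteq G_{\z,\rho}$. Observation~\ref{obs:keep} gives the reverse inclusion.
\end{proof}

\section{Computability of the Protocol on Algebraic Inputs}\label{app:computable}

\begin{proof}[Proof of Lemma~\ref{lem:computable}]
Arithmetic and comparisons of real algebraic numbers are computable. So the snapshots with algebraic points can be enumerated computably without repetition, and their points $m(S)$ and $p(S)$ are algebraic and computable. Put these snapshots first in the well-order of Lemma~\ref{lem:select}, in the order of enumeration.

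Let $S$ be one of them, and suppose the earlier values of $f$ have been computed. Let $F$ be the field generated by all roots of unity. The field $K=K_S(m(S))$ is generated over $F$ by a known finite list of algebraic numbers. The product $D$ of their degrees over $\Q$ bounds $[K:F]$. Let $\ell$ be the least odd prime above $D$. Set $\tau=2^{1/\ell}/2^k$ for the least positive integer $k$ with $\tau<1-r(S)$, and define $f(S)=(m(S)+\tau p(S))/10\in T(S)$.

The polynomial $X^\ell-2$ has no root in $F$. Otherwise $2^{1/\ell}\in F$, but every subfield of $F$ is normal over $\Q$, while $\Q(2^{1/\ell})$ is not. A polynomial $X^\ell-a$ of prime degree without a root in a field is irreducible over that field. Hence $\tau$ has degree $\ell>D$ over $F$, and $\tau\notin K$. Since $m(S),p(S)\in K$ and $p(S)\ne0$, it follows that $f(S)\notin K_S$.

The recursion continues on the remaining snapshots as in Lemma~\ref{lem:select}. By \eqref{eq:step}, algebraic positions and frames lead to algebraic positions in every round.
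\end{proof}

\end{document}
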